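# Constant-Competitive Warm Starts Against Dynamic Portfolios

Claude

*Autonomous unpublished manuscript*

**Abstract.** A warm-start solver runs in time proportional to the distance between a prediction and the solution. We study how to schedule such a solver on an adversarial sequence of instances, which is the online ball search problem of Srinivas and Blum. Against $k$ moving predictions, their bounds on the optimal competitive ratio are $\Omega(k)$ and $O(k^2)$. We compete with a stronger benchmark, the *dynamic portfolio*. It divides the processor unequally among any number of moving predictions, and it may open and close them over time. We give a deterministic, parameter-free algorithm whose number of solver steps is within an absolute constant of the cost of every dynamic portfolio, in every metric space. Its scheduling overhead is polynomial. It follows that the optimal ratio against $k$ moving predictions is $\Theta(k)$. Our bound can also be smaller by a factor of order $k$ than the bound given by that ratio.

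## 1 Introduction

Many optimization problems are solved repeatedly on related inputs, and earlier solutions can be used to learn where the solver should start. Srinivas and Blum (2024) formalized this task as *online ball search*. Solutions lie in a metric space $(X,d)$ with a default starting point $s_0$. On day $t=1,\dots,T$ an instance with a hidden solution $s_t\in X$ arrives. A *run* of integer length $r\ge1$ from a point $x$ costs $r$ steps, and it is guaranteed to return $s_t$ if $d(x,s_t)\le r$. The learner makes runs until one succeeds. We write $\mathrm{ALG}$ for its total number of steps.

A single prediction is a weak comparator when the instances come from several drifting sources. Srinivas and Blum therefore compare with $k$ *trajectories*, which pay for their errors and for their movement. We start the trajectories at $x_{i,0}=s_0$ and write
$$\mathrm{OPT}_k=\inf_{(x_{i,t})}\ \sum_{t=1}^T\min_{i\le k}\big(1+d(x_{i,t},s_t)\big)+\sum_{i=1}^k\sum_{t=1}^T d(x_{i,t-1},x_{i,t}).$$
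Their results leave the best ratio $\mathrm{ALG}/\mathrm{OPT}_k$ between $\Omega(k)$ and $O(k^2)$.

The lower bound arises because the comparator runs $k$ searches for the price of one. We remove this advantage and give the comparator more freedom in return. A **dynamic portfolio** $\mathcal P$ is a finite set of *threads*. Thread $i$ has a processor share $p_i>0$, an interval of days $[a_i,e_i]$ on which it is alive, and predictions $x_{i,t}$ starting from $x_{i,a_i-1}=s_0$. On each day, the shares of the live threads sum to at most one.

We also allow a fallback solver, such as a worst-case algorithm, that needs an unknown number $c_t\in[1,\infty]$ of steps on day $t$. The learner may run it too, and $c_t=\infty$ gives the original model. A thread with share $p_i$ works $1/p_i$ times more slowly than the full processor, so we set
$$\mathrm{cost}(\mathcal P)=\sum_{t=1}^T\min\Big\{c_t,\ \min_{i\text{ alive}}\frac{1+d(x_{i,t},s_t)}{p_i}\Big\}+\sum_i\frac1{p_i}\sum_{t=a_i}^{e_i}d(x_{i,t-1},x_{i,t}).$$
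With $k$ permanent threads of share $1/k$ and no fallback, the optimal cost is $k\,\mathrm{OPT}_k$.

**Contributions.**

- In Section 4, we recall why a factor $k$ is necessary against $\mathrm{OPT}_k$, and we show that unequal shares can be polynomially better than equal ones.
- In Section 5, we prove the main structural result. If each point of a sequence passes certain tests against a spread-out distribution, then every subsequence either has small weight or is long.
- In Section 6, we obtain an algorithm with $\mathrm{ALG}\le C\,\mathrm{cost}(\mathcal P)$ for all $\mathcal P$ simultaneously. The constant $C$ does not depend on the space, the horizon, the number of threads or their shares.

## 2 Related work

We review earlier guarantees for warm starts, the connection with server problems, and the origins of our techniques.

**Warm starts.** Solvers whose running time is bounded by the error of a prediction are known for matchings (Dinitz et al., 2021) and flows (Davies et al., 2023). Khodak et al. (2022) compete online with the best fixed prediction. The closest work is Srinivas and Blum (2024). They give an $O(k^2)$ ratio for the number of solver steps (their Corollary 5.8). They also give an $O(k^4\ln^2k)$ ratio that holds for all $k$ at once and includes the scheduler's own running time (their Theorem 5.18). Our result concerns solver steps. The portfolio benchmark is an extension of theirs.

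**Server problems.** The $O(k^2)$ bound comes from a reduction to the $k$-server problem, which loses a factor $k$ on top of the $k$-server ratio. That ratio is $k$ for deterministic algorithms (Manasse et al., 1990; Coester et al., 2026) and can be $\Omega(\log^2k)$ for randomized ones (Bubeck et al., 2023). The reduction therefore does not give $O(k)$. Unequal shares correspond to weighted servers, whose deterministic ratio is doubly exponential (Bansal et al., 2017).

**Techniques.** The alternative between a cheap cover and a spread distribution is a finite form of Frostman's lemma (see Howroyd, 1995). We construct it in the primal-dual manner of Charikar and Panigrahy (2004). Choosing forecasts so that given tests cannot refute them is the idea of defensive forecasting (Vovk et al., 2005). The selection order in Lemma A.1 follows the covering argument of Córdoba and Fefferman (1975).

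## 3 Definitions

We denote the closed ball by $\mathcal B(x,r)$. For a ball $A$ with radius $r(A)$, the ball $\mu A$ has the same center and radius $\mu\,r(A)$. The *size* of a family of balls is the sum of its radii. A number is *dyadic* if it is an integer power of $2$. A *level* is an element of $\{1,4,16,\dots\}$. We write $\log$ for $\log_2$.

All measures on metric spaces have finite support. A probability distribution $\pi$ is *$b$-spread* if
$$\pi(\mathcal B(x,r))\le r/b\qquad\text{for all }x\text{ and all }r\ge1.$$
For points $y_1,y_2,\dots$ and a set $E=\{t_1<\dots<t_n\}$, the *length* of $E$ is
$$L_y(E)=\sum_{a=1}^n\big(1+d(y_{t_{a-1}},y_{t_a})\big),\qquad y_{t_0}:=s_0 .$$
Deleting elements of $E$ does not increase its length. We will use the following form of Vitali's covering lemma.

**Lemma 3.1.** *Let $\omega$ be a measure of total mass $|\omega|$. Let $\mathcal A$ be a family of balls with positive integer radii and $\omega(A)\ge r(A)$. Then $\mathcal A$ has a subfamily of size at most $|\omega|$ such that every $A\in\mathcal A$ lies in $3A'$ for some member $A'$ with $r(A')\ge r(A)$.*

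*Proof.* Repeatedly select a largest ball that shares no atom of $\omega$ with those already selected. The selected radii sum to at most $|\omega|$. Every $A\in\mathcal A$ shares an atom with a selected ball that is at least as large. ∎

## 4 Equal shares and their limitations

We first replace a moving prediction by the solutions that it serves. The following lemma is immediate from the triangle inequality.

**Lemma 4.1.** *For a thread with predictions $x_t$ and any set $E$ of days on which it is alive,*
$$L_s(E)\le 2\sum_{t\in E}\big(1+d(x_t,s_t)\big)+\sum_t d(x_{t-1},x_t).$$

Srinivas and Blum (2024, Remark 3.7) observed that a factor $\Omega(k)$ is necessary. We include a proof in our notation. In the rest of this section, $c_t=\infty$ and a run succeeds only when its ball contains $s_t$.

**Theorem 4.1.** *For every $k$, every randomized algorithm has competitive ratio at least $k/2$ against $\mathrm{OPT}_k$ on a suitable metric space.*

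*Proof.* Take a star with center $s_0$ and $k$ leaves, each at distance $k$ from the center. Let the $s_t$ be independent uniform leaves. Runs of total length $m<k$ cover at most $m$ leaves. The expected daily cost is therefore at least $\sum_{m=0}^{k-1}(1-m/k)\ge k/2$. On the other hand, $\mathrm{OPT}_k\le T+k^2$. Let $T\to\infty$. ∎

**Equal shares fail when the speeds differ.** Let $X=\mathbb R$, $s_0=0$, $m\ge2$ and $n=m^3$. The sequence has $n$ sweeps, and sweep $a$ consists of the solutions
$$-m^2,\ -2m^2,\ \dots,\ -m^3,\ am^2 .$$
Give share $1/2$ to a thread that follows the positive solutions, and share $1/(2m)$ to a thread at each negative one. This portfolio costs $O(nm^2)$.

For every $k$ we have $\mathrm{OPT}_k\ge nm^2$, since that is the distance to the last solution. The points of a sweep are at least $m^2$ apart, so for $k\le m/2$ Lemma 4.1 gives $\mathrm{OPT}_k\ge n(m+1-k)m^2/2$. Hence $\min_k k\,\mathrm{OPT}_k\ge nm^3/4$. Even the optimal ratio against $\mathrm{OPT}_k$, with $k$ chosen in hindsight, gives a bound that exceeds the portfolio's cost by a factor $\Omega(m)$.

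## 5 Subsequences of a fair record

Our algorithm will keep a record of its failed searches. In this section we study such records in an arbitrary metric space with base point $s_0$.

A *record* is a sequence of *rounds* $(b_t,\pi_t,y_t)$, $t=1,\dots,N$, where:

- $b_t$ is a level;
- $\pi_t$ is a $b_t$-spread distribution whose support lies outside $\mathcal B(s_0,b_t)$;
- $y_t\in\operatorname{supp}\pi_t$.

The *weight* of a set of rounds is $b(E)=\sum_{t\in E}b_t$, and we put $\tau_t=b_1+\dots+b_t$.

Below we define a *score* $F_t$ on $\operatorname{supp}\pi_t$. It depends only on $b_t$, $\pi_t$ and the earlier rounds. A record is *fair* if $F_t(y_t)\le\mathbb E_{\pi_t}F_t$ for every $t$. A fair record can be extended with any admissible $(b_t,\pi_t)$ by letting $y_t$ minimize $F_t$.

**Theorem 5.1.** *There are absolute constants $C_1,w_0\ge1$ with the following property. Every fair record has a set of exceptional rounds, of weight at most $\tau_N/4$, such that*
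$$b(E)\le C_1\Big(w\,L_y(E)+\frac{\tau_{\max E}-\tau_{\min E}}{w}\Big)\tag{1}$$
*for every nonempty set $E$ of non-exceptional rounds and every dyadic $w\ge w_0$.*

Here $w$ plays the role of an inverse share. There are two obstacles to a constant bound. First, one exceptional set must serve every $w$. Second, a long path made of short steps is visible at many levels, and its length must not be charged once for each of them.

### 5.1 The score

Let $\eta\in(0,1/2)$ be a small absolute constant, to be fixed in Section 5.2. When we consider round $t$, the point $x$ ranges over $\operatorname{supp}\pi_t$ and $w$ ranges over the dyadic numbers in $[1,b_t]$.

**Cells.** Let $\gamma\le1$ be dyadic. Consider the balls $\mathcal B(x,r)$ with dyadic $r\ge1$ and $\pi_t(\mathcal B(x,r))\ge\gamma r/b_t$. Apply Lemma 3.1 to them with the measure $b_t\pi_t/\gamma$, breaking ties by a fixed rule. The fourfold dilations of the selected balls are the *$\gamma$-cells* of round $t$. Their size is at most $4b_t/\gamma$. Let $\rho_{t,\gamma}(x)$ be the largest radius of a $\gamma$-cell containing $x$, or $0$ if there is none.

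**Parameters.** We attach four quantities to each triple $(t,w,x)$.

- The *density* $\gamma=\gamma_{t,w}(x)$ is the largest dyadic $\gamma\le1$ with $\rho_{t,\gamma}(x)\ge b_t/w$. It exists because $\pi_t(x)>0$.
- The *ratio* is $u=w\rho_{t,\gamma}(x)/b_t$. It is a dyadic number in $[1,4w/\gamma]$.
- The *reach* is $R=R_{t,w}(x)=(u/\gamma)^{1/8}$.
- The *type* is $(\gamma,H)$, where $H$ is the largest quiet number, as defined next.

A dyadic $H\in[1,R]$ is *quiet* if $H^8\le1/\gamma$, or if at most $w\sqrt H$ rounds $j\le t$ satisfy
$$\begin{gathered}b_j=b_t,\qquad \tau_t-\tau_j\le Hwb_t,\qquad\text{and round }j\text{ has a }\gamma\text{-cell }\mathcal B(a,\rho)\\ \text{with }\rho\ge\gamma H^8b_t/w\ \text{ and }\ d(a,x)\le\rho+3Hb_t/w.\end{gathered}\tag{2}$$
The number $1$ is quiet. By maximality, every type satisfies $1/\gamma<(2H)^8$.

Whenever a dyadic pair $(\gamma,u)$ with $\gamma\le1\le u$ is under discussion, $R$ denotes $(u/\gamma)^{1/8}$. Summing over all such pairs gives
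$$\sum_{\gamma,u}\frac{\log(2R)}{R}=O(1).\tag{3}$$
For fixed $t$ and $x$, distinct values of $w$ give distinct pairs $(\gamma,u)$. A budget proportional to $1/R$ is therefore summable over $w$, which addresses the first obstacle.

**Labels.** A *label* is a tuple $\ell=(\gamma,u,w,D,I)$, where $\gamma\le1$ and $u,w,D\ge1$ are dyadic, and $I=[nw^2D,(n+1)w^2D)$ for an integer $n\ge0$. A point $x$ *has label* $\ell$ in round $t$ if
$$\rho_{t,\gamma}(x)=ub_t/w,\qquad D\le d(s_0,x)<2D,\qquad\tau_t\in I.$$
It has at most one label for each pair $(\gamma,u)$. The *own label* of $(t,w,x)$ is the one given by its density and ratio, and its third entry is $w$.

Round $t$ *carries* the labels of $y_t$. Let $m_\ell(t)$ be the weight of the rounds up to $t$ that carry $\ell$. For an interval of rounds $S$, let $M_\ell(S,x,r)$ be the weight of the rounds $j\in S$ that carry $\ell$ and have $d(y_j,x)\le r$. By (3),
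$$\sum_\ell \frac{m_\ell(N)}{R}=O(\tau_N).\tag{4}$$

**Tests.** A point $x$ is *flagged* in round $t$ if at least one of the following holds.

**(T1)** For some $w$, we have $d(s_0,x)\le\eta b_t/\sqrt{\gamma_{t,w}(x)}$.

**(T2)** For some $w$ and some $j<t$, the own label $\ell$ of $(t,w,x)$ satisfies
$$M_\ell\big([j,t),x,R^2b_t/w\big)\ge b_t\quad\text{and}\quad M_\ell\big((j,t),x,3R^8b_t/w\big)<\lfloor\eta u/R^3\rfloor\,b_t.$$

**(T3)** There is a label $\ell=(\gamma,u,w,D,I)$ with $w\le b_t$, $\gamma_{t,w}(x)=\gamma$ and $\tau_t\le\sup I+2|I|$, and there is $j<t$, such that
$$m_\ell(t-1)-m_\ell(j)\le m_\ell(t-1)\frac{R^2wb_t}{|I|}\quad\text{and}\quad M_\ell\big((j,t),x,4Rb_t/w\big)\ge\frac{ub_t}{\eta R^4}.$$

**(T4)** There are a level $b$, a dyadic $J\ge\eta^{-20}$ with $J^8\le b_t/b<(2J)^8$, a dyadic $\gamma\in[J^{-1/10},1]$, and $0\le j<t$ with the following property. The rounds of level $b$ in $(j,t)$ that have a $\gamma$-cell $A$ with $x\in\mu_JA$ have weight at least $\lambda_J(\tau_t-\tau_j)$. Here
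$$\mu_J=\lceil2^{11}J^{1/5}\rceil,\qquad\lambda_J=\frac{J^{2/5}}{3(2J)^8}.$$

Tests (T2)–(T4) address the second obstacle. Just before an unflagged round, a subsequence of non-exceptional rounds cannot have gathered much weight at far lower levels. Test (T1) handles a boundary effect.

**Chains.** Rounds of equal level are controlled by a sum over subsequences. Let $j<t$ have the same level $b$, and let $(\gamma,H)$ be the type of $(j,w,y_j)$. Suppressing $w$ from the notation, define
$$\begin{aligned}Y_{j,t}&=\{x:\ (t,w,x)\text{ has type }(\gamma,H),\ \ d(y_j,x)\le H^{1/4}b/w\},\\ \Delta_{j,t}(x)&=\max\Big\{1,\ \frac{w\,d(y_j,x)}b,\ \frac{\tau_t-\tau_j}{wb}\Big\}.\end{aligned}$$
The step from $j$ to $(t,x)$ is *short* if
$$x\in Y_{j,t}\qquad\text{and}\qquad\sum_{j<t'\le t,\ b_{t'}=b}\pi_{t'}(Y_{j,t'})\le\frac18.\tag{5}$$
Put $\kappa_{j,t}(x)=2\cdot\mathbf 1\{\text{the step is short}\}+\Delta_{j,t}(x)^{-3}/36$, and define recursively
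$$z_{t,w}(x)=\frac1{R_{t,w}(x)}+\sum_{j<t,\ b_j=b_t}z_{j,w}(y_j)\,\kappa_{j,t}(x),\qquad z_t(x)=\sum_wz_{t,w}(x).$$
Let $\mathcal T_t$ be the set of points flagged in round $t$. The score is
$$F_t(x)=\mathbf 1\{x\in\mathcal T_t\}+\eta\,z_t(x).$$

### 5.2 Proof of Theorem 5.1

A round $t$ is *early* if it carries a label $\ell$ with $m_\ell(t)\le\eta\,m_\ell(N)/R$. It is *exceptional* if it is early, if $y_t\in\mathcal T_t$, or if $z_t(y_t)>1/\eta$. The next two lemmas are proved in Appendices A and B.

**Lemma 5.1.** *In every record, with implied constants independent of $\eta$,*
$$\sum_tb_t\pi_t(\mathcal T_t)=O(\eta\tau_N),\qquad\sum_tb_t\,\mathbb E_{\pi_t}z_t\le O(\tau_N)+\frac12\sum_tb_tz_t(y_t).$$

**Lemma 5.2.** *In every record, (1) holds for every nonempty set of non-exceptional rounds and every dyadic $w\ge16/\eta^2$, with $C_1$ depending only on $\eta$.*

*Proof of Theorem 5.1.* Multiply the fairness inequality by $b_t$, sum over $t$, and apply Lemma 5.1. This gives
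$$\sum_tb_t\mathbf 1\{y_t\in\mathcal T_t\}+\frac\eta2\sum_tb_tz_t(y_t)=O(\eta\tau_N).$$
So the rounds with $y_t\in\mathcal T_t$ or $z_t(y_t)>1/\eta$ have weight $O(\eta\tau_N)$. By (4), the same holds for the early rounds. Fix $\eta$ so that the total is at most $\tau_N/4$, and apply Lemma 5.2. ∎

## 6 Adapting to all portfolios

We now turn Theorem 5.1 into a search algorithm. The link is the following alternative.

**Lemma 6.1.** *Given a finite set $W$ and a level $b$, one can find in time polynomial in $|W|$ and $b$ either a $b$-spread distribution on $W$, or a cover of $W$ of size at most $9b$ by balls with positive integer radii and centers in $W$.*

*Proof.* Start with $\omega=0$. Call a ball with center in $W$ and integer radius $r\ge1$ *full* if its $\omega$-mass is at least $r$. While $|\omega|<3b$ and some point of $W$ lies in no full ball, add a unit atom at that point. No such ball ever has mass greater than its radius.

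If the process stops with $|\omega|<3b$, the full balls cover $W$, and Lemma 3.1 gives the required cover. Otherwise, consider any ball of radius $r\ge1$ that meets $W$. It lies in a ball of radius $\lceil2r\rceil\le3r$ centered in $W$. Hence $\omega/(3b)$ is $b$-spread. ∎

To avoid computing over all of $X$, we represent possible solutions by auxiliary points. For $x\in X$ and positive integers $r,n$, attach a new *leaf* $(x,r,n)$ to its *base* $x$ by an edge of length $r$. The record is kept in this enlarged space, with the shortest-path metric.

> **Algorithm 1.** Start with an empty record. On day $t$, perform stages $b=1,4,16,\dots$ until a run succeeds. Stage $b$ is as follows.
>
> 1. Let $W$ be the set of leaves $(s_j,r,n)$ with $0\le j<t$, $r\le b$, $n\le9b+1$ and $r+d(s_0,s_j)>b$.
> 2. Apply Lemma 6.1 to $W$. If it returns a distribution $\pi$, compute the score for appending $(b,\pi)$ to the record. Take $x\in\operatorname{supp}\pi$ of least score, store $\pi^{b,x}=\pi$, delete $x$ from $W$, and repeat this step.
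> 3. Once Lemma 6.1 returns a cover, make one run for each of its balls $\mathcal B(a,\rho)$, of length $2\rho$ and from the base of $a$. Also make a run of length $b$ from $s_0$, and run the fallback solver for $b$ steps.
>
> After $s_t$ is found, let $s_j$, $0\le j<t$, be a nearest earlier point, and put $r_t=\max\{1,\lceil d(s_j,s_t)\rceil\}$. If some stage failed, let $b_t$ be the last one that did. If moreover $r_t\le b_t$, choose a leaf $y_t=(s_j,r_t,n)$ deleted in stage $b_t$, and append $(b_t,\pi^{b_t,y_t},y_t)$ to the record.

**Theorem 6.1.** *There is an absolute constant $C$ such that, in every metric space and for every sequence of instances, Algorithm 1 satisfies*
$$\mathrm{ALG}\le C\,\mathrm{cost}(\mathcal P)\qquad\text{for every dynamic portfolio }\mathcal P.$$

*Proof.* We first check that $y_t$ exists. Stage $b=b_t$ failed, so $r_t+d(s_0,s_j)\ge d(s_0,s_t)>b$. Thus all $9b+1$ leaves $(s_j,r_t,n)$ start in $W$. Suppose that none is deleted. The cover has at most $9b$ balls, so one ball $\mathcal B(a,\rho)$ contains two of these leaves. They are $2r_t$ apart, which gives $\rho\ge r_t$. The base of $a$ is within $\rho$ of $s_j$, hence within $2\rho$ of $s_t$. The stage would then have succeeded, a contradiction.

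The record is fair by construction. We index its rounds by the days on which they were added, and we write $\tau$ for its total weight.

Stage $b$ uses at most $20b$ steps. A day with no failed stage therefore costs at most $20$. Any other day costs at most $107b_t$ and has $b_t<c_t$. Since $T\le\mathrm{cost}(\mathcal P)$, it suffices to bound $\sum_tb_t$.

Assign each day to a term that attains the minimum in $\mathrm{cost}(\mathcal P)$. Let $E_0$ be the days of the fallback solver and $E_i$ those of thread $i$. By Lemma 4.1,
$$P:=\sum_{t\in E_0}c_t+\sum_i\frac{L_s(E_i)}{p_i}\le2\,\mathrm{cost}(\mathcal P).$$
The definition of $r_t$ gives $\sum_{t\in E_i}r_t\le L_s(E_i)$. An unrecorded day with a failed stage has $b_t<\min\{c_t,r_t\}$, so such days contribute at most $P$.

It remains to bound $\tau$. Let $E_i'$ be the recorded, non-exceptional days of $E_i$. Since $d(y_t,s_t)\le2r_t$, we have
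$$L_y(E_i')\le L_s(E_i)+4\sum_{t\in E_i}r_t\le5L_s(E_i).$$
Put $A=\max\{w_0,4C_1\}$, and apply Theorem 5.1 to each nonempty $E_i'$ with the dyadic $w_i\in[A/p_i,2A/p_i)$. The live shares sum to at most one on every day, so
$$\sum_i\frac{\tau_{\max E_i'}-\tau_{\min E_i'}}{w_i}\le\frac1A\sum_{t\text{ recorded}}b_t\sum_{i\text{ alive on }t}p_i\le\frac\tau A.$$
Adding the exceptional days, the days in $E_0$ and the sets $E_i'$ gives
$$\tau\le\frac\tau4+\sum_{t\in E_0}c_t+10AC_1\sum_i\frac{L_s(E_i)}{p_i}+\frac\tau4.$$
Hence $\tau\le20AC_1P$. ∎

**Running time.** The algorithm starts runs only from $s_0,\dots,s_{t-1}$, and it needs only the distances between these points and $s_t$. Stage $b$ has $O(tb^2)$ leaves. Atoms have mass at least $1/(3b)$, so every density satisfies $\gamma\ge1/(3b)$. In (T3), only labels carried by earlier rounds matter, and a round carries at most one label for each $(\gamma,w)$. The score can thus be evaluated with a number of arithmetic operations polynomial in $b+\tau$. Since $t,b,\tau=O(\mathrm{ALG})$, the total overhead is polynomial in $\mathrm{ALG}$, independently of $|X|$.

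### 6.1 Applications

**Trajectories.** Take any $k$ trajectories and assign each day to a nearest one. Let $\Lambda_i$ be the movement of trajectory $i$ plus the sum of $1+d(x_{i,t},s_t)$ over its days. Shares proportional to $\sqrt{\Lambda_i}$ give the following.

**Corollary 6.1.** *For every $k$ and every $k$ trajectories,*
$$\mathrm{ALG}\le C\Big(\sum_{i=1}^k\sqrt{\Lambda_i}\Big)^2\le Ck\sum_{i=1}^k\Lambda_i.$$
*In particular, the optimal competitive ratio against $\mathrm{OPT}_k$ is $\Theta(k)$, and one deterministic algorithm attains it for all $k$.*

The second inequality is Cauchy–Schwarz, and the lower bound is Theorem 4.1. On the example of Section 4, the first bound is smaller than the second by a factor of order $k$.

**A changing number of sources.** Partition the days into intervals $S$, and choose a number $k_S$ for each. Opening $k_S$ new threads on $S$ gives
$$\mathrm{ALG}\le C\sum_Sk_S\,\mathrm{OPT}_{k_S}(S),$$
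where $\mathrm{OPT}_k(S)$ is the benchmark restricted to $S$. The algorithm knows neither the partition nor the numbers $k_S$.

## 7 Conclusion

A learner can match, up to a constant factor, the best allocation of processor time among moving warm starts chosen in hindsight. This also determines the optimal ratio for the number of solver steps in online ball search.

The constant from our proof is very large, and the scheduling overhead is polynomial rather than linear in the number of solver steps. It remains open whether a constant ratio against dynamic portfolios is possible when every distance evaluation is also charged as a solver step.

## References

- N. Bansal, M. Eliáš and G. Koumoutsos. Weighted $k$-server bounds via combinatorial dichotomies. FOCS, 2017.
- S. Bubeck, C. Coester and Y. Rabani. The randomized $k$-server conjecture is false! STOC, 2023.
- M. Charikar and R. Panigrahy. Clustering to minimize the sum of cluster diameters. *Journal of Computer and System Sciences*, 2004.
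- C. Coester, E. Koutsoupias and M. Zbysiński. The $k$-server conjecture is true. arXiv:2609.15979, 2026.
- A. Córdoba and R. Fefferman. A geometric proof of the strong maximal theorem. *Annals of Mathematics*, 1975.
- S. Davies, B. Moseley, S. Vassilvitskii and Y. Wang. Predictive flows for faster Ford–Fulkerson. ICML, 2023.
- M. Dinitz, S. Im, T. Lavastida, B. Moseley and S. Vassilvitskii. Faster matchings via learned duals. NeurIPS, 2021.
- J. D. Howroyd. On dimension and on the existence of sets of finite positive Hausdorff measure. *Proceedings of the London Mathematical Society*, 1995.
- M. Khodak, M.-F. Balcan, A. Talwalkar and S. Vassilvitskii. Learning predictions for algorithms with predictions. NeurIPS, 2022.
- M. Manasse, L. McGeoch and D. Sleator. Competitive algorithms for server problems. *Journal of Algorithms*, 1990.
- V. Srinivas and A. Blum. Competitive strategies to use "warm start" algorithms with predictions. arXiv:2405.03661, 2024.
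- V. Vovk, A. Takemura and G. Shafer. Defensive forecasting. AISTATS, 2005.

## A The cost of the tests

In this appendix we prove Lemma 5.1. We begin with a maximal inequality for covers. For a real interval $I$, we write $3I$ for its concentric closed triple.

**Lemma A.1.** *Let $\mathcal F_\sigma$, $\sigma\in(0,\tau]$, be a piecewise constant finite family of balls with positive integer radii, and let $Q=\int\operatorname{size}(\mathcal F_\sigma)\,d\sigma$. Fix $\lambda>0$ and finitely many subintervals $I$ of positive length. Let $X_I$ be the set of points covered by $\mathcal F_\sigma$ for at least a $\lambda$ fraction of $\sigma\in I$. Then there is a function $g\ge0$ with $\int g\le9Q/\lambda$ such that, for every $\sigma$, the set $\bigcup_{I\ni\sigma}X_I$ has a cover of size at most $g(\sigma)$ by balls with positive integer radii.*

*Proof.* We build a measure $\omega_I$ for each interval, starting from zero. For $A\in\mathcal F_\sigma$, the *load* of the pair $(\sigma,A)$ is $\sum_{I\ni\sigma}\omega_I(A)$. The pair is *full* if its load is at least $r(A)$.

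Process the intervals from longest to shortest. While some $x\in X_I$ lies in the ball of no full pair $(\sigma,A)$ with $\sigma\in I$, add to $\omega_I$ a unit atom at $x$. Each such atom increases
$$\int\sum_{A\in\mathcal F_\sigma}\min\{\operatorname{load}(\sigma,A),r(A)\}\,d\sigma$$
by at least $\lambda|I|$. This integral never exceeds $Q$. So the process ends, and $\sum_I|I|\,|\omega_I|\le Q/\lambda$.

When $I$ has been processed, each $x\in X_I$ lies in a ball $A$ with $\sum_{I'}\omega_{I'}(A)\ge r(A)$. The sum is over intervals $I'$ that meet $I$ and are at least as long, and these satisfy $I\subseteq3I'$. For each $\sigma$, apply Lemma 3.1 to the measure $\sum_{I':\,\sigma\in3I'}\omega_{I'}$. This gives a cover of size at most $g(\sigma)=3\sum_{I':\,\sigma\in3I'}|\omega_{I'}|$, and $\int g\le9Q/\lambda$. ∎

**Lemma A.2.** *If $r\ge b_t/w$ and $\mathcal B(a,r)$ contains a point $x$ with $\gamma_{t,w}(x)=\gamma$, then $\pi_t(\mathcal B(a,r))\le8\gamma r/b_t$.*

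*Proof.* For $\gamma=1$ this holds because $\pi_t$ is $b_t$-spread. Otherwise take the dyadic $r'\in[2r,4r)$, so that $\mathcal B(a,r)\subseteq\mathcal B(x,r')$. If the larger ball had mass at least $2\gamma r'/b_t$, then $\rho_{t,2\gamma}(x)\ge r'\ge b_t/w$. This contradicts the maximality of $\gamma$. ∎

*Proof of Lemma 5.1.* We bound the four tests and then the chains.

**Test (T1).** Fix $\gamma$. Suppose that some point of density $\gamma$ is flagged by this test. Since the support lies outside $\mathcal B(s_0,b_t)$, the ball $\mathcal B(s_0,\eta b_t/\sqrt\gamma)$ has radius greater than $b_t$. By Lemma A.2 its mass is at most $8\eta\sqrt\gamma$. The sum over $\gamma$ is $O(\eta)$.

**Test (T2).** Fix $(\gamma,u)$, a $\gamma$-cell $A$ of radius $\rho$, and a value of $D$. These determine $w=ub_t/\rho$ and a label $\ell$ with $\tau_t\in I$. Put $r=R^2b_t/w$ and $q=\lfloor\eta u/R^3\rfloor$. Let $V$ be the set of points of $A$ flagged by (T2) with own label $\ell$.

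Suppose that $x_1,\dots,x_n\in V$ are pairwise more than $2r$ apart, with witnesses $j_1\le\dots\le j_n$. The balls $\mathcal B(x_a,r)$ are disjoint. Each holds weight at least $b_t$ from rounds of $[j_1,t)$ that carry $\ell$, and at most one contains $y_{j_1}$. All of them lie within $2\rho+r\le3R^8b_t/w$ of $x_1$. The second inequality of (T2) for $x_1$ gives $n-1<q$, so $n\le q$.

Thus $V$ is covered by at most $q$ balls of radius $2r$ centered in $V$. By Lemma A.2,
$$\pi_t(V)\le q\,\frac{16\gamma R^2}{w}\le\frac{16\eta}R\cdot\frac{\gamma\rho}{b_t}.$$
Every support point is farther than $b_t$ from $s_0$, and $\rho\le4b_t/\gamma$. So only $O(\log(2/\gamma))=O(\log2R)$ values of $D$ occur in one cell. Summing over $D$ and over the cells gives $O(\eta\log(2R)/R)$. By (3), the total is $O(\eta)$.

**Test (T3).** Fix $\ell$, and take the smallest $j$ satisfying the first inequality of (T3). The rounds of $(j,t)$ that carry $\ell$ have weight at most $m_\ell(t-1)R^2wb_t/|I|$. Hence a set of points flagged through $\ell$ and pairwise more than $8Rb_t/w$ apart has at most
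$$\frac{\eta R^6w\,m_\ell(t-1)}{u|I|}$$
elements. By Lemma A.2, a ball of radius $8Rb_t/w$ around such a point has mass at most $64\gamma R/w$. Using $u/\gamma=R^8$, the flagged mass is at most $64\eta\,m_\ell(t-1)/(R|I|)$.

This mass is nonzero only if $\inf I\le\tau_{t-1}$ and $\tau_t\le\sup I+2|I|$. Such rounds have weight at most $3|I|$. The label therefore contributes at most $192\eta\,m_\ell(N)/R$ to $\sum_tb_t\pi_t(\mathcal T_t)$. By (4), the total is $O(\eta\tau_N)$.

**Test (T4).** Fix $b$, $J$ and $\gamma$, and let $\tau^{(b)}$ be the weight of the rounds of level $b$. For $\sigma\in(\tau_{j-1},\tau_j]$, let $\mathcal F_\sigma$ consist of the $\mu_J$-dilated $\gamma$-cells of round $j$ if $b_j=b$, and let it be empty otherwise. Then $Q\le4\mu_Jb\,\tau^{(b)}/\gamma$. Apply Lemma A.1 with $\lambda_J$ and all intervals $(\tau_j,\tau_t]$.

Let $V_t$ be the set flagged with these parameters in a round with $J^8\le b_t/b<(2J)^8$. Since $\pi_t$ is $b_t$-spread, $b_t\pi_t(V_t)\le g(\sigma)$ for all $\sigma\in(\tau_{t-1},\tau_t]$. This interval has length at least $J^8b$. Therefore
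$$\sum_tb_t\pi_t(V_t)\le\frac{9Q}{\lambda_JJ^8b}=O\big(J^{1/5+1/10-2/5}\big)\,\tau^{(b)}=O\big(J^{-1/10}\big)\,\tau^{(b)}.$$
Sum over $b$, over the $O(\log J)$ values of $\gamma$, and over dyadic $J\ge\eta^{-20}$. The result is $O(\eta\tau_N)$, which proves the first claim.

**Chains.** Fix $w$ and a round $j$ of level $b$. All sums over $t$ in this paragraph are over later rounds of level $b$. By (5), the short steps from $j$ have total mass at most $1/8$. For $m\ge0$, at most $2^mw$ of these rounds have $\tau_t-\tau_j\le2^mwb$, and each gives mass at most $2^m/w$ to $\mathcal B(y_j,2^mb/w)$. Hence $\sum_t\pi_t(\Delta_{j,t}\le2^m)\le4^m$. It follows that
$$\sum_t\mathbb E_{\pi_t}\kappa_{j,t}\le\frac28+\frac1{36}\Big(1+\sum_{m\ge1}4^m8^{1-m}\Big)=\frac12.$$

Finally, $\sum_w1/R_{t,w}(x)=O(1)$ by (3). Multiplying the recursion for $z_{t,w}$ by $b_t$, taking expectations and summing gives the second claim. ∎

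## B Bounding a subsequence

In this appendix we prove Lemma 5.2. We write $\lesssim$ for inequality up to a factor depending only on $\eta$.

Fix a dyadic $w\ge16/\eta^2$ and a set $E$ of non-exceptional rounds. The rounds of $E$ with $b_t<w$ have weight at most $w|E|\le wL_y(E)$, and deleting them does not increase the right side of (1). So assume that $b_t\ge w$ throughout $E$. Write $\gamma_t,u_t,R_t,\ell_t$ for the density, ratio, reach and own label of $(t,w,y_t)$. The type of round $t$ is the type of this triple.

### B.1 A clock along the subsequence

For $t\in E$, define
$$\psi_t=wL_y(E\cap[1,t])+\frac{\tau_t-\tau_{\min E}}w,\qquad\phi_t=\psi_t+\sum_{\ell\in\mathcal L}\frac{wD}{R}\ln\max\Big\{1,\frac{R\,m_\ell(t)}{\eta\,m_\ell(N)}\Big\}.$$
Here $\mathcal L=\{\ell_j:j\in E\}$, and $D$ and $R$ belong to the label $\ell$. Put $\Psi=\psi_{\max E}$ and $\Phi=\phi_{\max E}$. Our goal is $b(E)\lesssim\Psi$.

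The clock $\phi$ is strictly increasing. For $j<t$ in $E$,
$$w\,d(y_j,y_t)\le\phi_t-\phi_j,\qquad(\tau_t-\tau_j)/w\le\phi_t-\phi_j.\tag{6}$$
Since (T1) fails, $b_t<\sqrt{\gamma_t}\,d(s_0,y_t)/\eta$. So for any $u\le4w/\gamma_t$, the number $R=(u/\gamma_t)^{1/8}$ satisfies
$$Rb_t\le\frac{2w^{1/8}}\eta\,d(s_0,y_t)\le\frac w2\,d(s_0,y_t)\le\phi_t.\tag{7}$$

**Lemma B.1.** $\Phi\lesssim\Psi$.

*Proof.* A label adds at most $wD\ln(R/\eta)/R$ to $\Phi$. By (3), it suffices to bound $\sum wD$ over the distinct pairs $(D,I)$ occurring in $\mathcal L$.

Let $f$ be the piecewise linear function on $[0,\Psi]$ with $f(0)=0$ and $f(\psi_t)=d(s_0,y_t)$. It is $(1/w)$-Lipschitz. For each pair $(D,I)$, choose a round $t\in E$ whose own label contains it, and take the segment $[\psi_t-wD/2,\psi_t]\subseteq[0,\Psi]$.

On this segment $D/2\le f<5D/2$, so a given point lies in segments for at most three values of $D$. For a fixed $D$, the rounds whose segments contain that point have values of $\tau$ within $w^2D/2$ of each other. They therefore account for at most two intervals $I$. Hence $\sum wD/2\le6\Psi$. ∎

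### B.2 Rounds at much lower levels

**Lemma B.2.** *Let $t\in E$, let $u\ge1$ be dyadic, and put $\gamma=\gamma_t$ and $R=(u/\gamma)^{1/8}$. Let $P$ be the set of rounds $j<t$ in $E$ with*
$$(\gamma_j,u_j)=(\gamma,u),\qquad\phi_t-\phi_j\le Rb_t,\qquad b_j\le b_t/R^8.$$
*Then $b(P)\lesssim b_t/R$.*

*Proof.* We may assume that $P$ is nonempty, so $u\le4w/\gamma$. Put $\delta=d(s_0,y_t)$. By (6) and (7), every $j\in P$ has
$$\delta/2\le d(s_0,y_j)\le3\delta/2,\qquad\tau_t-\tau_j\le w^2\delta/2<2|I|,$$
where $I$ is the interval of $\ell_j$. So the own labels in $P$ involve at most three values of $D$, and at most three intervals for each. At the price of a factor $9$, assume that all rounds of $P$ have the same own label $\ell$. Its interval satisfies $\tau_t\le\sup I+2|I|$.

Call $j\in P$ *supported* if the earlier rounds of $P$ with clock at least $\phi_j-R^2b_j$ have weight at least $b_j$.

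*Unsupported rounds.* Take the last unsupported round $j$, remove all unsupported rounds with clock in $[\phi_j-R^2b_j,\phi_j]$, and repeat. Each step removes weight less than $2b_j$. These windows are disjoint and lie in $[\phi_t-2Rb_t,\phi_t]$. The unsupported weight is therefore at most $4b_t/R$.

*Supported rounds.* Let $\beta$ be their weight. For a supported $j$, let $j^-$ be the last round of $P$ with $b(P\cap[j^-,j))\ge b_j$. Then $b(P\cap(j^-,j])<2b_j$.

By (6), the first inequality of (T2) holds for $y_j$ with witness $j^-$. Since $y_j$ is not flagged, the second fails. Counting round $j$ as well,
$$M_\ell\big((j^-,j],y_j,3R^8b_j/w\big)\ge\big(\lfloor\eta u/R^3\rfloor+1\big)b_j\ge\eta ub_j/R^3.$$
The points counted here lie within $3b_t/w+Rb_t/w\le4Rb_t/w$ of $y_t$.

Take the last supported $j$, form the block $(j^-,j]$, and repeat with the supported rounds up to $j^-$. The blocks are disjoint and contain every supported round. Their right endpoints therefore have weight at least $\beta/2$. With $j_0=\min P$, we obtain
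$$M_\ell\big((j_0,t),y_t,4Rb_t/w\big)\ge\frac{\eta u\beta}{2R^3}.\tag{8}$$

Round $j_0$ is not early. So the label $\ell$ contributes $\frac{wD}R\ln\frac{m_\ell(t)}{m_\ell(j_0)}$ to the difference $\phi_t-\phi_{j_0}$, which is at most $Rb_t$. Since $|I|=w^2D$,
$$1-\frac{m_\ell(j_0)}{m_\ell(t-1)}\le\ln\frac{m_\ell(t-1)}{m_\ell(j_0)}\le\frac{R^2wb_t}{|I|}.$$
This is the first inequality of (T3) with witness $j_0$. Since $y_t$ is not flagged, the left side of (8) is less than $ub_t/(\eta R^4)$. Hence $\beta\le2b_t/(\eta^2R)$. ∎

From now on, fix a type $(\gamma,H)$. For dyadic $K\ge H$, let $S_K$ be the set of rounds of $E$ that have this type and satisfy $R_t\ge K$. Thus $S_H$ contains all rounds of the type. Put
$$G_K=\big(2\max\{\eta^{-20},K^{10},\gamma^{-10}\}\big)^8.$$
Since $1/\gamma<(2H)^8$, we have $\log G_K\lesssim\log(2K)$.

**Lemma B.3.** *For $t\in S_K$, the rounds $j<t$ in $S_K$ with $\phi_t-\phi_j\le Kb_t$ and $b_j\le b_t/G_K$ have weight $\lesssim b_t$.*

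*Proof.* We show that every such $j$ has $b_j\le b_t/R_j^8$. Since $K\le R_j$, the claim then follows by summing Lemma B.2 over $u$.

Suppose that $b_t/b_j<R_j^8$, and take the dyadic $J$ with $J^8\le b_t/b_j<(2J)^8$. Then
$$\max\{\eta^{-20},K^{10},\gamma^{-10}\}<J<R_j.$$
In particular $J>H$, so $J$ is not quiet for $(j,w,y_j)$. By (2), more than $w\sqrt J$ rounds $j'\le j$ of level $b_j$ satisfy $\tau_j-\tau_{j'}\le Jwb_j$ and have a $\gamma$-cell $\mathcal B(a,\rho)$ with
$$\rho\ge\gamma J^8b_j/w\ge2^{-8}\gamma b_t/w,\qquad d(a,y_j)\le\rho+3Jb_j/w.$$
For each of these cells, (6) gives
$$d(a,y_t)\le\rho+4Kb_t/w\le(1+2^{10}K/\gamma)\rho\le\mu_J\rho.$$

Let $j_1$ be the first of these rounds. Then $\tau_t-\tau_{j_1-1}\le Kwb_t+Jwb_j+b_j\le3Kwb_t$. Their weight, as a fraction of $\tau_t-\tau_{j_1-1}$, is therefore at least
$$\frac{\sqrt J\,b_j}{3Kb_t}\ge\lambda_J.$$
So (T4) flags $y_t$, a contradiction. ∎

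Partition the clock axis into half-open *grid intervals* of length $Kb$. Let $n_b(K)$ be the number of them that contain the clock of a round of level $b$ in $S_K$. The next lemma says that, on average, few levels use the same stretch of the clock.

**Lemma B.4.** $\displaystyle\sum_bKb\,n_b(K)\lesssim\Phi\log(2K)$.

*Proof.* We split $S_K$ into groups. Among the remaining rounds of largest level, choose the last one, $t$, as a *leader*. Its group consists of the remaining rounds with clock in the window $W_t=[\phi_t-Kb_t,\phi_t]$. Remove the group and repeat. By (7), every window lies in $[0,\Phi]$.

Within the group of $t$, each level $b\le b_t$ meets at most $2b_t/b$ grid intervals, so it contributes at most $2Kb_t$ to the sum. There are $\lesssim\log(2K)$ such levels above $b_t/G_K$. By Lemma B.3, the remaining levels together contribute $\lesssim Kb_t$. The group thus contributes $\lesssim|W_t|\log(2K)$.

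It remains to bound $\Sigma=\sum|W_t|$ over the leaders. Leaders of the same level have disjoint windows. Call a leader $t'$ a *child* of $t$ if it has lower level and its window meets $W_t$. In that case $\phi_{t'}\notin W_t$, so $\phi_t\in W_{t'}$. Hence $t$ has at most one child at each lower level.

Levels are powers of $4$, so the windows of the children of $t$ have total length at most $|W_t|/3$. Leaders that are nobody's child have disjoint windows. Therefore $\Sigma\le\Phi+\Sigma/3$, that is, $\Sigma\le3\Phi/2$. ∎

### B.3 Rounds at the same level

**Lemma B.5.** *The number $n$ of rounds of level $b$ in $S_H$ satisfies*
$$n\lesssim H^{3/4}\log(2H)\,n_b(H)+\sum_{\text{dyadic }K\ge2H}n_b(K).$$

*Proof.* Let the rounds be $t_1<\dots<t_n$. Call an index $a\ge2$ short if the step from $t_{a-1}$ to $(t_a,y_{t_a})$ is short. Call all other indices *long*. Put $\Delta_1=\infty$ and $\Delta_a=\Delta_{t_{a-1},t_a}(y_{t_a})$ for $a\ge2$.

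Let $\zeta_0=\log(1/\eta)$ and $\zeta_a=\log z_{t_a,w}(y_{t_a})$. The rounds are not exceptional, so $-\log R_{t_a}\le\zeta_a\le\zeta_0$. A short index has $\zeta_a\ge\zeta_{a-1}+1$. A long index has
$$\zeta_{a-1}-\zeta_a\le\min\big\{\log(36\Delta_a^3),\ \log(R_{t_a}/\eta)\big\}.$$
Summing the increments and using $\zeta_n\le\zeta_0$ gives
$$\begin{aligned}n&\lesssim\sum_{a\text{ long}}\big(1+\log\min\{\Delta_a,R_{t_a}\}\big)\\&\lesssim\log(2H)\cdot\#\{a\text{ long}\}+\sum_{K\ge2H}\#\{a:\ \Delta_a\ge K,\ R_{t_a}\ge K\}.\end{aligned}$$

Consider an index counted for $K\ge2H$. It has $t_a\in S_K$. By (6), either $a=1$ or $\phi_{t_a}-\phi_{t_{a-1}}\ge Kb$. These rounds lie in distinct grid intervals, so there are at most $n_b(K)$ of them.

It remains to show that each grid interval of length $Hb$ contains at most $66H^{3/4}$ long indices. Set aside its first index, and consider the steps between consecutive rounds inside it. By (6), their total distance is at most $Hb/w$, and $\tau$ increases by at most $Hwb$ over them. So at most $H^{3/4}$ steps have distance greater than $H^{1/4}b/w$. Every other long step has a sum in (5) greater than $1/8$.

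We bound the total of the sums in (5) over these steps. Their ranges are disjoint. By Lemma A.2, each term is at most $8\gamma H^{1/4}/w$. There are two cases.

- If $H^8\le1/\gamma$, we use that there are at most $Hw$ terms. The total is at most $8\gamma H^{5/4}\le8H^{3/4}$.
- If $H^8>1/\gamma$, let $t'$ be the last round with a nonzero term, and let $x$ be a point of its set $Y$. Any round with a nonzero term has a point of type $(\gamma,H)$ within $(H+2H^{1/4})b/w\le3Hb/w$ of $x$. That point has reach at least $H$, so it lies in a $\gamma$-cell of radius at least $\gamma H^8b/w$. All these rounds therefore satisfy (2) for $(t',w,x)$. Since $H$ is quiet for this triple, there are at most $w\sqrt H$ of them. The total is again at most $8H^{3/4}$.

Thus at most $64H^{3/4}$ of the sums exceed $1/8$. The grid interval contains at most $1+H^{3/4}+64H^{3/4}$ long indices. ∎

*Proof of Lemma 5.2.* Multiply the bound of Lemma B.5 by $b$, sum over the levels, and apply Lemma B.4. The rounds of type $(\gamma,H)$ have weight
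$$b(S_H)\lesssim\Phi\Big(\frac{\log^2(2H)}{H^{1/4}}+\sum_{K\ge2H}\frac{\log(2K)}K\Big)\lesssim\Phi\,\frac{\log^2(2H)}{H^{1/4}}.$$
For each $H$ there are $O(\log2H)$ possible values of $\gamma$, because $1/\gamma<(2H)^8$. The series $\sum_HH^{-1/4}\log^3(2H)$ over dyadic $H\ge1$ converges. Hence $b(E)\lesssim\Phi$, and Lemma B.1 gives $b(E)\lesssim\Psi$, which is (1). ∎
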